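\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,pifont}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

\title{Projected Subgradient Method with the Mean Subgradient Norm\\
in Place of the Lipschitz Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For averaging weights fixed in advance, the known Lipschitz-free bounds for the
projected subgradient method involve the maximum or the root mean square of the
observed subgradient norms. We prove that with Nesterov's normalized step-size
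an arithmetic mean suffices, for every convex function, and we find the best
constant for the plain average. With the usual polynomial weights, no step-size
rule attains a smaller power mean, and no non-increasing rule attains a power
mean below the root mean square.
\end{abstract}

\section{Introduction}
Consider the problem of finding
\[
x^*\in\argmin_{x\in\X}f(x),
\]
where $f:\X\to\R$ is convex and the compact convex set $\X\subset\R^n$ lies in
the Euclidean ball $B(x^*,R)$. Starting from $x_1\in\X$, the projected
subgradient method (PSG) computes
\[
x_{s+1}=\argmin_{x\in\X}\|x-(x_s-\eta_sg_s)\|,\qquad g_s\in\partial f(x_s).
\]
We assume only that these subgradients exist. If $g_s=0$, then $x_s$ is optimal,
and we put $x_j=x_s$ and $g_j=0$ for $j>s$. The optimality gaps and the weak
ergodic averages of \cite{Zhu} are denoted by
\[
\delta_s=f(x_s)-f(x^*),\qquad
\bar x_t^{(k)}=\frac{\sum_{s=1}^t s^{k/2}x_s}{\sum_{s=1}^t s^{k/2}}\quad(k\ge0),
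\]
so that $\bar x_t^{(0)}$ is the plain average.

When all subgradients have norm at most a known constant $L$, the step-size
$\eta_s=R/(L\sqrt s)$ gives $f(\bar x_t^{(0)})-f(x^*)\le 3RL/(2\sqrt t)$, see
\cite{Zhu}. The Nesterov step-size \cite{Nesterov}
\begin{equation}\label{nes}
\eta_s=\frac{R}{\|g_s\|\sqrt s}
\end{equation}
can be used without $L$, but it need not be non-increasing, as the proof in
\cite{Zhu} requires. Xia, Zhang and Zhu \cite{Xia} introduced the non-increasing
variants
\begin{equation}\label{family}
\eta_s=\frac{R}{G_s s^{a/2}},\qquad
G_s=\max_{j\le s}\|g_j\|j^{(1-a)/2},\qquad a\in[0,1],
\end{equation}
and proved, with no Lipschitz assumption, that they satisfy
\begin{equation}\label{maxbound}
f(\bar x_t^{(0)})-f(x^*)\le\frac{3R}{2\sqrt t}\max_{s\le t}\|g_s\|.
\end{equation}
The same maximum appears in the extensions of \eqref{maxbound} to mirror descent
\cite{Yuan} and to the subgradient gliding method \cite{Gliding}.

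In \eqref{maxbound}, a single large subgradient is charged to all $t$
iterations. This matters most for non-Lipschitz functions, where an iterate near
the boundary can have an arbitrarily large subgradient. Can the maximum be
replaced by a mean? To make the question precise, let
\[
M_p(t)=\Big(\frac1t\sum_{s=1}^t\|g_s\|^p\Big)^{1/p}\quad(0<p<\infty),
\qquad M_\infty(t)=\max_{s\le t}\|g_s\|.
\]
We say that a step-size rule \emph{has exponent $p$} if there are constants
$k\ge0$ and $C\ge1$ such that
\begin{equation}\label{P}
f(\bar x_t^{(k)})-f(x^*)\le\frac{CR}{\sqrt t}\,M_p(t)
\end{equation}
for every problem in every dimension, every initial point, every choice of
subgradients and every $t$. Since $M_p(t)$ is non-decreasing in $p$, a smaller
exponent is a stronger property.

\begin{example}\label{ex}
Suppose that $\|g_s\|=s$ when $s$ is a power of two, and $\|g_s\|=1$ otherwise.
Then $M_\infty(t)\ge t/2$, $M_2(t)\ge\sqrt t/2$ and $M_1(t)\le3$. Thus \eqref{P}
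does not even imply convergence for $p\ge2$, whereas for $p=1$ it gives the rate
$\mathcal O(1/\sqrt t)$.
\end{example}

The smallest exponent previously known to us is $p=2$. If $D\le2R$ is the
diameter of $\X$, the AdaGrad step-size
$\eta_s=D/(2\sum_{j\le s}\|g_j\|^2)^{1/2}$ satisfies
\begin{equation}\label{ada}
\sum_{s=1}^t\delta_s\le\sqrt2\,D\Big(\sum_{s=1}^t\|g_s\|^2\Big)^{1/2},
\end{equation}
see \cite{Streeter,Duchi} and \cite[Theorem 1.1]{Levy}. This is a regret bound,
valid even if the objective changes at every step. In that setting it is optimal
up to a constant for every prescribed sequence of norms \cite[Theorem 3]{OP}.
Levy \cite{Levy} obtained harmonic means for a fixed objective by weighting
$x_s$ with $1/\|g_s\|$ or $1/\|g_s\|^2$, see also \cite{Orabona}. These weights
suppress the iterates with large subgradients. The argument controls sums such
as $\sum_s\delta_s/\|g_s\|$, and passing to $\sum_s\delta_s$ brings the maximum
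back. The non-Lipschitz analysis of normalized steps in \cite{Grimmer} concerns
the best iterate.

In Section 2 we show that the unmodified step-size \eqref{nes} has exponent $1$.
This is one case of a family of inequalities that bound each power mean of the
scaled gaps $\sqrt s\,\delta_s$ by the same power mean of the norms $\|g_s\|$.
In Section 3 we prove that the best exponent is $1$ among all rules, $2$ among
non-increasing rules, and $\infty$ within the family \eqref{family}.

\section{Convergence with Nesterov Step-size}
We begin with the plain average. The proof is postponed until after that of
Theorem \ref{general}, whose argument it refines.

\begin{theorem}\label{plain}
For every convex $f$ and every $t\ge1$, PSG with step-size \eqref{nes} satisfies
\begin{equation}\label{main}
f(\bar x_t^{(0)})-f(x^*)\le\frac1t\sum_{s=1}^t\delta_s
\le\frac{\sqrt2\,R}{t}\sum_{s=1}^t\frac{\|g_s\|}{\sqrt s}.
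\end{equation}
The constant $\sqrt2$ cannot be decreased, even as a bound on the leftmost
quantity.
\end{theorem}

\begin{remark}
Each norm $\|g_s\|$ is charged once in \eqref{main}, multiplied by the length
$R/\sqrt s$ of its own step. By summation by parts, the plain average converges
in value whenever $M_1(t)=o(\sqrt t)$, and it has rate $\mathcal O(1/\sqrt t)$
whenever $M_1(t)$ is bounded. The bound \eqref{maxbound} needs these conditions
on $M_\infty(t)$.
\end{remark}

\begin{remark}
The step-size \eqref{nes} also satisfies \eqref{maxbound} itself. Indeed,
inequality \eqref{basic} below with $u=x^*$, multiplied by $\sqrt s/(2R)$ and
summed, gives $\sum_{s\le t}\delta_s/\|g_s\|\le\frac32R\sqrt t$. This is the
calculation used in \cite{Levy,Orabona}.
\end{remark}

The next theorem treats all weak ergodic weights and all powers of the gaps.

\begin{theorem}\label{general}
Let $q>0$, $k\ge0$ and $C_{q,k}=q+1+\frac{k+2}{2(q+2)}$. For every convex $f$
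and every $t\ge1$, PSG with step-size \eqref{nes} satisfies
\begin{equation}\label{lq}
\Big(\sum_{s=1}^t s^{k/2}\delta_s^q\Big)^{1/q}\le
C_{q,k}\,R\,\bigg(\sum_{s=1}^t s^{k/2}
\Big(\frac{\|g_s\|}{\sqrt s}\Big)^q\bigg)^{1/q}.
\end{equation}
In particular, the choice $k=q$ gives
\begin{equation}\label{means}
\Big(\frac1t\sum_{s=1}^t(\sqrt s\,\delta_s)^q\Big)^{1/q}
\le\Big(q+\frac32\Big)R\,M_q(t).
\end{equation}
\end{theorem}

Both proofs follow the distance from $x_s$ to every sublevel set of $f$, and
then integrate over the level. The distance to a single sublevel set is a
familiar tool, see \cite{YangLin}, and comparison with an earlier iterate is the
basis of last-iterate analyses such as \cite{Shamir}. The passage from an
inequality at each level to an inequality between moments is modelled on the
Garsia--Neveu lemma of martingale theory \cite{Garsia}.

Fix $t$. Indices with $g_s=0$ contribute nothing to the sums of gaps or of
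norms, so we may assume that $g_s\ne0$ for $s\le t$. For $\ell\ge0$ and $s\le t$
put
\[
\X_\ell=\{x\in\X:f(x)\le f(x^*)+\ell\},\qquad
d_s(\ell)=\frac{\dist(x_s,\X_\ell)}{R},\qquad
b_s=\frac{R\|g_s\|}{\sqrt s}.
\]
The point $x_{t+1}$ does not occur in the theorems, and within the proofs we use
the convention $\delta_{t+1}=0$, $d_{t+1}\equiv0$. Each $d_s$ is non-increasing
and vanishes for $\ell\ge\delta_s$.

\begin{lemma}\label{lem}
Let $s\le t$ and $B_s(\ell)=s\,d_s(\ell)^2-2(\delta_s-\ell)/b_s+1$. For
$0\le\ell<\delta_s$,
\begin{align}
d_s(\ell)&\le1-\ell/\delta_s,\label{L1}\\
B_s(\ell)&\ge\big(1-(\delta_s-\ell)/b_s\big)^2,\label{L2}\\
s\,d_{s+1}(\ell)^2&\le B_s(\ell).\label{L3}
\end{align}
For $\delta_s\le\ell<\delta_{s+1}$,
\begin{equation}\label{L4}
\sqrt s\,d_{s+1}(\ell)\le\frac{\delta_{s+1}-\ell}{\delta_{s+1}-\delta_s}\le1.
\end{equation}
\end{lemma}

\begin{proof}
Let $0\le\ell<\delta_s$. By convexity, $x^*+(\ell/\delta_s)(x_s-x^*)\in\X_\ell$,
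which gives \eqref{L1}. Every $u\in\X_\ell$ satisfies
\begin{equation}\label{sub}
\delta_s-\ell\le f(x_s)-f(u)\le g_s^T(x_s-u)\le\|g_s\|\,\|x_s-u\|.
\end{equation}
Hence $\sqrt s\,d_s(\ell)\ge(\delta_s-\ell)/b_s$, and \eqref{L2} follows. As the
projection is nonexpansive, every $u\in\X$ satisfies
\begin{equation}\label{basic}
\|x_{s+1}-u\|^2\le\|x_s-u\|^2-2\eta_sg_s^T(x_s-u)+R^2/s.
\end{equation}
Insert \eqref{sub}, take the infimum over $u\in\X_\ell$ and multiply by $s/R^2$.
Since $s\eta_s/R^2=1/b_s$, this proves \eqref{L3} for $s<t$. For $s=t$, it
follows from \eqref{L2}.

Now let $\delta_s\le\ell<\delta_{s+1}$, so that $s<t$, and let $\theta$ be the
fraction in \eqref{L4}. By convexity, $\theta x_s+(1-\theta)x_{s+1}\in\X_\ell$.
The distance from this point to $x_{s+1}$ is
$\theta\|x_{s+1}-x_s\|\le\theta R/\sqrt s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Let $\chi_s(\ell)$ be $1$ if $\ell<\delta_s$ and $0$ otherwise. For all
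$\ell\ge0$ and $s\le t$,
\begin{equation}\label{step}
\frac{2(\delta_s-\ell)_+}{b_s}\le
s\big(d_s(\ell)^2-d_{s+1}(\ell)^2\big)+\chi_s(\ell)+\chi_{s+1}(\ell).
\end{equation}
This follows from \eqref{L3} if $\ell<\delta_s$, and from \eqref{L4} if
$\delta_s\le\ell<\delta_{s+1}$. In the remaining case both sides vanish.

Multiply \eqref{step} by $w_s=s^{k/2}$ and sum. The weights are non-decreasing
and $d_{t+1}=\chi_{t+1}=0$, so
\begin{align*}
2\sum_{s=1}^t w_s\frac{(\delta_s-\ell)_+}{b_s}
&\le\sum_{s=1}^t\big(s^{1+k/2}-(s-1)^{1+k/2}\big)d_s(\ell)^2
+2\sum_{s=1}^tw_s\chi_s(\ell)\\
&\le\sum_{s:\,\delta_s>\ell}w_s
\Big[\frac{k+2}{2}\Big(1-\frac{\ell}{\delta_s}\Big)^2+2\Big]
\qquad(\text{by }\eqref{L1}).
\end{align*}
We integrate this against $q\ell^{q-1}d\ell$. Because
\[
\int_0^\delta(\delta-\ell)\,q\ell^{q-1}d\ell=\frac{\delta^{q+1}}{q+1},\qquad
\int_0^\delta\Big(1-\frac\ell\delta\Big)^2q\ell^{q-1}d\ell
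=\frac{2\delta^q}{(q+1)(q+2)},
\]
the result is
\[
\sum_{s=1}^tw_s\frac{\delta_s^{q+1}}{b_s}\le C_{q,k}\,S,
\qquad\text{where } S=\sum_{s=1}^tw_s\delta_s^q.
\]
H\"older's inequality now yields
\[
S\le\Big(\sum_{s=1}^tw_s\frac{\delta_s^{q+1}}{b_s}\Big)^{\frac q{q+1}}
\Big(\sum_{s=1}^tw_sb_s^q\Big)^{\frac1{q+1}}
\le(C_{q,k}S)^{\frac q{q+1}}\Big(\sum_{s=1}^tw_sb_s^q\Big)^{\frac1{q+1}}.
\]
Therefore $S\le C_{q,k}^q\sum_{s\le t}w_sb_s^q$, which is \eqref{lq}.
\end{proof}

For the sharp constant, we offset the cost of an increase of $\delta_s$ against
the gain from a later decrease.

\begin{proof}[Proof of Theorem \ref{plain}]
The first inequality in \eqref{main} is Jensen's. For the second, put
\[
\Phi_s=\int_0^\infty d_s(\ell)^2d\ell,\qquad v_s=\frac{\delta_s}{b_s},\qquad
\rho_s=\frac{(\delta_s-\delta_{s+1})_+}{b_s}\in[0,v_s],
\]
and $P(\rho)=\rho(\rho-1)(\rho-2)$. Then $\Phi_s\le\delta_s/3$ by \eqref{L1},
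and
\[
I_s:=\int_0^{\delta_s}B_s(\ell)\,d\ell=s\Phi_s-b_s(v_s^2-v_s).
\]
If $\delta_{s+1}\ge\delta_s$, then $\rho_s=0$, and \eqref{L3} and \eqref{L4}
give $s\Phi_{s+1}\le I_s+(\delta_{s+1}-\delta_s)/3$. If $\delta_{s+1}<\delta_s$,
then
\begin{align*}
s\Phi_{s+1}&\le I_s-\int_{\delta_{s+1}}^{\delta_s}B_s(\ell)\,d\ell
&&(\text{by }\eqref{L3})\\
&\le I_s-b_s\int_0^{\rho_s}(1-\tau)^2d\tau
&&(\text{by }\eqref{L2})\\
&=I_s+\frac{\delta_{s+1}-\delta_s}{3}-\frac{b_sP(\rho_s)}{3}.
\end{align*}
In both cases,
\[
b_s\big(3v_s^2-3v_s+P(\rho_s)\big)\le3s(\Phi_s-\Phi_{s+1})+\delta_{s+1}-\delta_s.
\]
The right-hand sides for $s\le t$ add up to $3\sum_s\Phi_s-\delta_1$, which is
at most $\sum_s\delta_s=\sum_sb_sv_s$. Consequently,
\begin{equation}\label{sum}
\sum_{s=1}^tb_s\big(3v_s^2-4v_s+P(\rho_s)\big)\le0.
\end{equation}

We claim that
\begin{equation}\label{scalar}
3v^2-4v+P(\rho)\ge4(v-\sqrt2)\qquad\text{whenever }0\le\rho\le v.
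\end{equation}
The left side minus the right side equals
\[
(\rho-\sqrt2)^2(\rho+2\sqrt2)+3\big(v-\tfrac43\big)^2-3\big(\rho-\tfrac43\big)^2.
\]
If $\rho\ge4/3$, this is nonnegative because $v\ge\rho$. If $\rho<4/3$, then
$\frac43-\rho\le\frac{4}{3\sqrt2}(\sqrt2-\rho)$, and hence
\[
3\big(\rho-\tfrac43\big)^2\le\tfrac83(\rho-\sqrt2)^2
\le(\rho-\sqrt2)^2(\rho+2\sqrt2).
\]
This proves \eqref{scalar}. Together with \eqref{sum}, it gives
$\sum_s\delta_s\le\sqrt2\sum_sb_s$, as required.

For sharpness, take $\X=[-1,1]$, $R=1$, $f(x)=\max\{x,-\varepsilon x\}$, $x_1=0$
and $g_1=-\varepsilon$. Then $x_2=1$ and $g_2=1$. For $t=2$ the left side of
\eqref{main} is $1/2$, and the right side tends to $1/2$ as
$\varepsilon\downarrow0$.
\end{proof}

\begin{remark}\label{rem1}
Take $q=k=1$ in Theorem \ref{general} and use
$\sum_{s\le t}\sqrt s\ge\frac23t^{3/2}$. We obtain
\[
f(\bar x_t^{(1)})-f(x^*)\le\frac{15R}{4\sqrt t}\cdot\frac1t\sum_{s=1}^t\|g_s\|.
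\]
Thus the Nesterov step-size has exponent $1$.
\end{remark}

\begin{remark}
Theorem \ref{general} is informative in the Lipschitz case too. If
$\|g_s\|\le L$ for all $s$, then for every $K\ge0$ and $t\ge1$,
\[
\frac1t\,\#\Big\{s\le t:\delta_s\ge\frac{KRL}{\sqrt s}\Big\}\le e^{3/2-K/e}.
\]
For $K>3e/2$ this is Markov's inequality applied to \eqref{means} with
$q=K/e-3/2$, and otherwise it is trivial. Hence all but an exponentially small
proportion of the individual iterates attain the optimal rate. The choice
$K=\sqrt t\,\delta_t/(RL)$ gives $\delta_t\le e(\log t+\frac32)RL/\sqrt t$, the
last-iterate order known from \cite{Shamir,Harvey} for prescribed step-sizes.
\end{remark}

\begin{remark}
Theorem \ref{general} extends to mirror descent, with $\|g_s\|$ read as the dual
norm and with the constant $q+1+(k+2)/4$. Let $V$ be the Bregman divergence of a
differentiable $1$-strongly convex function, with $V(x^*,x)\le R^2/2$ on $\X$.
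The standard one-step inequality is \eqref{basic} with $2V(u,x)$ in place of
$\|x-u\|^2$. Put $d_s(\ell)^2=2R^{-2}\inf_{u\in\X_\ell}V(u,x_s)$. Then
\eqref{step} follows as before for $\ell<\delta_s$, and by taking $u=x_s$ for
$\ell\ge\delta_s$. Convexity of $V(\cdot,x_s)$ gives
$d_s(\ell)^2\le1-\ell/\delta_s$ in place of \eqref{L1}, and the same integration
yields the stated constant.
\end{remark}

\section{Optimality}
In this section $e_j$ denotes the $j$-th coordinate vector and $x(j)$ the $j$-th
coordinate of $x$.

\subsection{Tightness for Step-size \eqref{nes}}
The bounds of Section 2 have the correct order for every sequence of subgradient
norms. In particular, every positive sequence, such as that of Example \ref{ex},
occurs up to any given time. The linear growth in $q$ of the constant is also
necessary. For this second claim we adapt the construction of Harvey, Liaw, Plan
and Randhawa \cite{Harvey} to normalized steps.

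\begin{theorem}\label{tight}
Consider PSG with step-size \eqref{nes}.
\begin{enumerate}
\item[(a)] For any $\gamma_1,\dots,\gamma_t>0$, there is a run with $R=1$ and
$\|g_s\|=\gamma_s$ for $s\le t$ such that, for every probability vector $\pi$,
\[
f\Big(\sum_{s=1}^t\pi_sx_s\Big)-f(x^*)\ge
\frac12\sum_{s=1}^t\pi_s\frac{\gamma_s}{\sqrt s}.
\]
\item[(b)] For $q\ge1$, the factor $q+\frac32$ in \eqref{means} cannot be
replaced by a number smaller than $q/(32e)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Define $r_s>0$ by $r_s^2=\int_0^1\tau^{s-1}(1+\tau)^{-1}d\tau$. Then
$r_s^2+r_{s+1}^2=1/s$ and $1/(2s)\le r_s^2\le1$. Let $\X$ be the unit ball of
$\R^{t+1}$, and put
\[
x_s=r_se_s,\qquad g_s=\gamma_s\sqrt s\,(x_s-x_{s+1}),\qquad
c=\sum_{s=1}^t\gamma_s\sqrt s\,x_s.
\]
The function $f(x)=\max\{0,c^Tx,g_1^Tx,\dots,g_t^Tx\}$ is minimized at $x^*=0$.
For $s\le t$ we have $\|g_s\|=\gamma_s$ and
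\[
g_s^Tx_s=c^Tx_s=\gamma_s\sqrt s\,r_s^2\ge\frac{\gamma_s}{2\sqrt s},
\qquad g_j^Tx_s\le0\quad(j\ne s).
\]
Hence $g_s\in\partial f(x_s)$, and $x_{s+1}=x_s-\eta_sg_s$ is the next iterate.
The claim follows from $f(x)\ge c^Tx$.

(b) Let $m=\lceil e^q\rceil$, $t=2m$, $R=1$ and
$\X=\{x\in\R^t:\|x\|\le1,\ x(1)\ge0\}$. Put $g_s=e_1$ for $s\le m$, and
\[
g_s=\sum_{m<j<s}\frac{e_j}{2(t-j)}-\beta_se_s\qquad(m<s\le t),
\]
where $\beta_s>0$ is chosen so that $\|g_s\|=1$. Since
$\sum_{i\ge1}(2i)^{-2}<7/16$, we have $3/4\le\beta_s\le1$. Let
$f(x)=\max_{s\le t}g_s^Tx$ and $x_1=0$. As $f\ge0$ on $\X$, we may take $x^*=0$.

The first $m$ steps are cancelled by the projection. For $m<s\le t$, the steps
along these vectors give a point $x_s$ whose only nonzero coordinates are
\[
x_s(j)=\frac{\beta_j}{\sqrt j}-\frac1{2(t-j)}\sum_{j<i<s}\frac1{\sqrt i}
\in\Big[\frac1{4\sqrt j},\frac1{\sqrt j}\Big],\qquad m<j<s.
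\]
Here the projection is inactive, because $\sum_{m<j<t}1/j<1$. These coordinates
are positive, so $g_i^Tx_s\le g_s^Tx_s$ for all $i$. Thus
$g_s\in\partial f(x_s)$ for every $s\le t$, and
\[
\sqrt t\,\delta_t\ge\frac18\sum_{i=1}^{m-1}\frac1i\ge\frac{\log m}8\ge\frac q8.
\]
Since $t\le4e^q$, the left side of \eqref{means} is at least
$t^{-1/q}q/8\ge q/(32e)$, while $M_q(t)=1$.
\end{proof}

\subsection{Comparison with Other Step-sizes}
By a \emph{step-size rule} we mean any deterministic way of choosing
$\eta_s\ge0$ from $\X$, $R$, $f(x^*)$ and the history
$(x_j,f(x_j),g_j)_{j\le s}$. The stopping time $t$ is not given to the rule. A
rule is \emph{non-increasing} if $\eta_{s+1}\le\eta_s$ on every run.

\begin{theorem}\label{lower}
The following statements hold.
\begin{enumerate}
\item[(a)] No step-size rule has an exponent $p<1$.
\item[(b)] No non-increasing rule has an exponent $p<2$.
\item[(c)] No member of the family \eqref{family} has an exponent $p<\infty$.
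\end{enumerate}
\end{theorem}

\begin{proof}
In each part we assume \eqref{P} with some $k$ and $C$ and derive a
contradiction. All instances contain the classical hard function
$\max_iu(i)$, see \cite{Nesterov}. For an integer $N\ge1$, put
$\lambda=1/\sqrt N$ and
\[
\X=[0,\lambda]^N\times Z,\qquad f(u,z)=\max_{i\le N}u(i)+h(z),\qquad
x_1=\big((\lambda,\dots,\lambda),0\big).
\]
Here $Z\ni0$ is a compact convex subset of a unit ball centred at $0$, and $h$
is convex with $h\ge h(0)=0$. We take $x^*=0$ and $R=2$, and write
$x_s=(u_s,z_s)$. The $u$-part of $g_s$ is always $e_i$, where $i$ is the first
index maximizing $u_s(i)$. Step $s$ decreases $\sum_iu(i)$ by at most
$\min\{\eta_s,\lambda\}$. Since $f(u,z)\ge N^{-1}\sum_iu(i)$, we have
\begin{equation}\label{progress}
f(\bar x_t^{(k)})\ge\lambda-\frac1N\sum_{s=1}^{t-1}\min\{\eta_s,\lambda\}.
\end{equation}

\medskip
(a) By increasing $p$ we may assume $2/3<p<1$, so that
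$\beta=1/p-1/2\in(1/2,1)$. Let $t$ and $N$ be arbitrary, let $Z$ be the unit
ball of $\R^t$, and let $h(z)=\max\{0,z(1),\dots,z(t)\}$. For $s\le t$ we take
$e_s$ as the $z$-part of $g_s$. This is admissible because, by induction,
$z_s(j)\le0$ for $j<s$ and $z_s(j)=0$ for $j\ge s$. In particular,
$\|g_s\|=\sqrt2$.

Fix $s<t$ with $\eta_s>0$. As $\|z_s-\eta_se_s\|^2\le1+\eta_s^2$, we have
\[
\zeta:=-z_{s+1}(s)\ge\frac{\eta_s}{\sqrt{1+\eta_s^2}}\ge\frac12\min\{\eta_s,1\}.
\]
For $H>0$, consider $\tilde f(u,z)=\max\{f(u,z),-Hz(s)\}$. It agrees with $f$ at
$x^*,x_1,\dots,x_s$, and $g_1,\dots,g_s$ remain subgradients. The rule therefore
produces the same points $x_1,\dots,x_{s+1}$ for $\tilde f$. For large $H$, the
vector $(0,-He_s)$ is a subgradient of $\tilde f$ at $x_{s+1}$. The weight of
$x_{s+1}$ in $\bar x_{s+1}^{(k)}$ is at least $1/(s+1)$, so \eqref{P} for
$\tilde f$ at time $s+1$ gives
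\[
\frac{H\zeta}{s+1}\le\frac{2C}{\sqrt{s+1}}
\Big(\frac{2^{p/2}s+H^p}{s+1}\Big)^{1/p}.
\]
Letting $H\to\infty$, we find $\zeta\le2C(s+1)^{-\beta}$. Hence the run on $f$
satisfies, for every $N$,
\[
\sum_{s=1}^{t-1}\min\{\eta_s,1\}\le C_1t^{1-\beta},\qquad C_1=\frac{4C}{1-\beta}.
\]
Choose $N=\lceil2C_1t^{1-\beta}\rceil^2$. Then \eqref{progress} and \eqref{P}
yield
\[
\frac{t^{\beta-1}}{6C_1}\le\frac\lambda2\le f(\bar x_t^{(k)})
\le\frac{2\sqrt2\,C}{\sqrt t}.
\]
This is false for large $t$, because $\beta>1/2$.

\medskip
For the other two parts, let $Z=[0,1]$ and $h(z)=\max\{z,-Hz\}$ with $H\ge1$.
The $z$-part of $g_s$ is taken to be $1$ when $z_s>0$, and it may be any number
in $[-H,1]$ when $z_s=0$. Fix an integer $K>256C^2$, let $N$ be a large multiple
of $24$, and put $t=KN$. In both parts we arrange that $M_p(t)\le2$, so that
\eqref{P} implies
\begin{equation}\label{small}
f(\bar x_t^{(k)})\le\frac{4C}{\sqrt t}<\frac\lambda4.
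\end{equation}

\medskip
(b) Put $H=4K\sqrt N$ and $A=K(8K)^{k/2}$, and fix an integer $m>96A^2$. We
select the $z$-part $-H$ at the first $m$ indices $s\ge N/4$ with $z_s=0$, and
the $z$-part $-1$ at all other indices with $z_s=0$. Then
\[
M_p(t)^p\le2^{p/2}+m(H+1)^p/t.
\]
Since $p<2$ and $m$ does not depend on $N$, we have $M_p(t)\le2$ for large $N$.
So \eqref{small} holds.

First, \eqref{progress}, \eqref{small} and monotonicity give
$\frac34N\lambda<\frac12N\lambda+t\eta_{N/2}$. Therefore
\begin{equation}\label{etalow}
\eta_s>\frac{\lambda}{4K}=\frac1H\qquad(s\le N/2).
\end{equation}
Next, $f(u,z)\ge z$ on $\X$, and every $x_s$ with $N/8<s\le t$ has weight at
least $(8K)^{-k/2}/t=1/(AN)$ in $\bar x_t^{(k)}$. Thus \eqref{small} implies
\begin{equation}\label{budget}
\sum_{N/8<s\le t}z_s\le A\sqrt N.
\end{equation}

Let $\eta=\eta_{N/4}$. Among any three consecutive indices $s,s+1,s+2$ in
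$(N/8,N/4]$, one has $z$-coordinate at least $\min\{\eta,1\}$. Indeed, if
$z_s=0$, then $z_{s+1}=\min\{\eta_s,1\}$. If $0<z_s<\eta$, then $z_{s+1}=0$ and
$z_{s+2}=\min\{\eta_{s+1},1\}$. There are $N/24$ disjoint such triples, so for
large $N$ inequality \eqref{budget} forces $\eta\le24A/\sqrt N$.

By \eqref{etalow}, up to time $N/2$ the selection $-H$ moves $z$ from $0$ to
$1$, and any positive $z$ returns to $0$ within $H+1$ steps. For large $N$ we
have $(m+1)(H+2)\le N/4$. Hence $m$ complete descents from $1$ to $0$ take place
between times $N/4$ and $N/2$. During a descent, $z$ drops by at most $\eta$ per
step, so at least $1/(2\eta)$ of its iterates have $z_s\ge1/2$. The sum in
\eqref{budget} is therefore at least
\[
\frac{m}{4\eta}\ge\frac{m\sqrt N}{96A}>A\sqrt N,
\]
a contradiction.

\medskip
(c) Put $H=16K$ and $j=N/4$. Whenever $z_s=0$ we select the $z$-part $0$, except
at $s=j$, where we select $-H$. This is admissible because
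$z_1=\dots=z_j=0$. All norms but one are at most $\sqrt2$, and the remaining one
does not depend on $N$. Since $p<\infty$, we have $M_p(t)\le2$ for large $N$.
For $s\ge j$ and any $a\in[0,1]$, definition \eqref{family} gives
\[
\eta_s\le\frac{R}{\|g_j\|\sqrt j}\le\frac{\lambda}{4K}.
\]
The sum in \eqref{progress} is thus at most $N\lambda/4+t\lambda/(4K)=N\lambda/2$.
So $f(\bar x_t^{(k)})\ge\lambda/2$, contrary to \eqref{small}.
\end{proof}

\begin{remark}
The run in part (b) has $\sum_{s\le t}\|g_s\|/\sqrt s\le3\sqrt t$ for large $N$.
The same proof, with $k=0$, therefore shows that no non-increasing rule
satisfies \eqref{main}, whatever constant replaces $\sqrt2$.
\end{remark}

Table \ref{tab} combines \eqref{maxbound}, \eqref{ada}, Remark \ref{rem1} and
Theorem \ref{lower}. Each cross is a proved impossibility. The table compares
guarantees: on a given problem, different rules generally observe different
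subgradients.

\begin{table}[ht]
\centering
\caption{Exponents $p$ for which the bound \eqref{P} is attainable}
\label{tab}
\medskip
\begin{tabular}{lccc}
\toprule
Exponent & Family \eqref{family} & Best non-increasing rule & Nesterov \eqref{nes}\\
\midrule
$p=\infty$        & \cmark & \cmark & \cmark\\
$2\le p<\infty$   & \xmark & \cmark & \cmark\\
$1\le p<2$        & \xmark & \xmark & \cmark\\
$0<p<1$           & \xmark & \xmark & \xmark\\
\bottomrule
\end{tabular}
\end{table}

\section*{Conclusion}
The Lipschitz constant in the ergodic rate of PSG can be replaced by the
arithmetic mean of the observed subgradient norms, and by no smaller power mean.
The Nesterov step-size achieves this, and any rule that does so must sometimes
increase its step-size. Two questions remain open. The constant $\sqrt2$ in
Theorem \ref{plain} is forced by the second iterate, and we do not know whether
the coefficients of the later norms can be lowered to $(1+o(1))R/\sqrt s$. Also,
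the instances in Theorem \ref{lower} have growing dimension, so smaller
exponents may be possible in a fixed dimension.

\end{document}
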